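# The Efficiency of Linearization Weights in High-Dimensional Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized low-dimensional projection (LDP) of Ma, Cai and Li debiases the logistic Lasso after dividing each residual by the derivative of the link. Its variance can exceed the inverse Fisher information by a factor exponential in the squared signal strength. We ask whether this loss is avoidable when the coefficients are approximately sparse and the covariance of the covariates is known, but their distribution is not. For every limit $\kappa\in(0,\infty]$ of $p/n$, we find the exact local asymptotic minimax variance around the Gaussian design. It is strictly larger than the Fisher bound whenever the signal is nonzero. For $\kappa=\infty$ it equals the variance of the generalized LDP, which is therefore efficient. For finite $\kappa$ it is determined by a scalar equation, and higher-order versions of the projection approach it geometrically. The same variance gives the sharp constant in the minimax separation distance for simultaneous testing under family-wise error control.

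*KEY WORDS:* Approximate sparsity; Debiased Lasso; Family-wise error rate; Higher-order U-statistics; Local asymptotic minimaxity.

## 1. INTRODUCTION

Tests and confidence intervals for logistic regression with many covariates are usually built by correcting the bias of a penalized estimator. Several corrections converge at the parametric rate, but their variances can be very different. Choosing among them requires an efficiency bound.

We observe independent copies $(X_i,y_i)$, $i=1,\dots,n$, from the model
$$
X\sim P,\qquad y\mid X\sim\text{Bernoulli}\big(f(X^\top\beta)\big),\qquad f(u)=\frac{e^u}{1+e^u},
$$
where $\beta\in\mathbb R^p$ and $P$ are unknown. Given an initial estimator $\hat\beta$, write $\hat u_i=X_i^\top\hat\beta$. The usual corrections have the form
$$
\check\beta_j=\hat\beta_j+\frac1n\sum_{i=1}^n s_{ij}\,\frac{y_i-f(\hat u_i)}{\dot f(\hat u_i)}.\tag{1.1}
$$

### 1.1 The Cost of Linearization

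Van de Geer et al. (2014) choose the scores $s_{ij}$ to cancel the denominator in (1.1), and approximately invert the Fisher information. Ma, Cai and Li (2021), generalizing Zhang and Zhang (2014), instead take the residuals from an unweighted regression of the $j$th covariate on the others. Their generalized LDP needs only the precision matrix of the covariates. Guo et al. (2021) use the same *linearization weights* $1/\dot f$.

This convenience looks expensive. For a standard Gaussian design and $\beta_j=0$, the two asymptotic variances are
$$
\frac1{\mathbb E\dot f(X^\top\beta)}\qquad\text{and}\qquad \mathbb E\frac1{\dot f(X^\top\beta)}=2+2e^{\|\beta\|^2/2}.
$$
The first grows only linearly in $\|\beta\|$. Cai, Guo and Ma (2023) return to unit weights for the logistic link, and Cai, Guo and Xia (2023, Section 2.3) point out the resulting reduction in standard error.

We ask whether the larger variance is a defect of the method or the price of knowing only second moments. We work in the usual approximately sparse model and obtain three results.

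1. We determine the exact minimax variance near the Gaussian design. For a null coefficient and $p/n\to\kappa<\infty$, it is $\lambda/\kappa$, where
$$
\mathbb E\frac{1}{1+\lambda\dot f(X^\top\beta)}=\frac1{1+\kappa},\qquad X\sim N(0,I_p).\tag{1.2}
$$
As $\kappa$ increases from $0$ to $\infty$, this moves from the first variance above to the second. For $\beta\neq0$, the generalized LDP is efficient if and only if $p/n\to\infty$.

2. For finite $\kappa$, we construct scores whose variances converge to the bound. The resulting intervals are valid for all isotropic sub-Gaussian designs.

3. We find, with its exact constant, the smallest coefficient that can be reliably discovered under family-wise error rate (FWER) control.

### 1.2 Other Related Work

Fisher-type efficiency under sparsity was studied by van de Geer et al. (2014), Belloni, Chernozhukov and Wei (2016), and Janková and van de Geer (2018). Van de Geer (2019) showed that sparsity can push the attainable variance in a linear model below its classical value. Sur and Candès (2019) found variance inflation for the logistic maximum likelihood estimator when $p\asymp n$. The inflation proved here applies to every estimator.

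That a formal information bound can be unattainable goes back to Ritov and Bickel (1990). Robins and Ritov (1997) showed that inverse weighting can be indispensable in high dimensions. Our scores use chain-shaped U-statistics, an idea from the higher-order influence functions of Robins et al. (2008). Related statistics appear in Kong and Valiant (2018) and in Chen, Liu and Mukherjee (2024), who obtain root-$n$ inference for generalized linear models with known covariance.

Our lower bound perturbs the design and the regression function together, as do Robins et al. (2009) and Cai and Guo (2017). It places the non-Gaussian part of the design in random directions, as in Diakonikolas, Kane and Stewart (2017). Those arguments give rates. To obtain a constant, we couple several hidden directions in a chain and prove that the resulting mixture is locally asymptotically normal.

### 1.3 Organization of the Paper and Notations

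Section 2 treats a single coefficient and Section 3 treats simultaneous testing. Section 4 discusses the scope of the results. The theorems are proved in Section 5 and the lemmas in Section 6.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $[n]=\{1,\dots,n\}$. Bold letters such as $\mathbf X$ stack the observations in rows. The variable $G$ is standard normal, with distribution function $\Phi$. The symbol $\mathbb E_0$ denotes expectation under $X\sim N(0,I_p)$. Constants $C$ do not depend on $n$ or on the parameter.

## 2. INFERENCE FOR A SINGLE COEFFICIENT

Fix $L\ge2$ and $R>0$. Let $\Theta$ be the set of $\theta=(\beta,P)$ satisfying the following two conditions.

**(A1).** $\mathbb EX=0$, $\mathbb EXX^\top=I_p$, and $\mathbb E\exp\{(v^\top X)^2/L^2\}\le2$ for every unit vector $v$.

**(A2).** $\|\beta\|\le R$ and $\sum_{j}\min(n\beta_j^2/\log p,\,1)\le k$.

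Under (A2), $\beta$ is within squared distance $k\log p/n$ of a $k$-sparse vector, so the approximation error is at most of the order of the Lasso estimation error. Compare Belloni, Chernozhukov and Hansen (2014). We assume throughout:

**(A3).** $p/n\to\kappa\in(0,\infty]$, $p\le n^C$, $k\to\infty$, and $k=o(\sqrt n/\log^{3/2}p)$.

Efficiency will be measured over designs whose projections are all nearly normal:
$$
\Theta(\epsilon)=\Big\{\theta\in\Theta:\ \sup_{\|v\|=1}\sup_x|P(v^\top X\le x)-\Phi(x)|\le\epsilon\Big\}.
$$

### 2.1 Construction of the Estimator via Higher-Order Projection

Fix $\beta$, $j$ and $\lambda\ge0$, and abbreviate $\dot f=\dot f(x^\top\beta)$. Define
$$
\omega=\frac{\dot f}{1+\lambda\dot f},\qquad H=\mathbb E_0[\omega XX^\top],\qquad a=H^{-1}e_j-\lambda e_j,
$$
$$
b(x)=\omega\,x^\top H^{-1}e_j,\qquad g(x)=x_j-b(x),\qquad d(x)=1-\frac{\omega}{\mathbb E_0\omega}.
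$$
For $\kappa<\infty$, let $\lambda_\kappa(\beta)$ be the unique solution of (1.2). The efficiency bound will be
$$
\sigma_j^2(\beta,\kappa)=
\begin{cases}
a_j=(H^{-1})_{jj}-\lambda\quad\text{at }\lambda=\lambda_\kappa(\beta),&\kappa<\infty,\\[2pt]
\mathbb E_0[(e_j^\top X)^2/\dot f]=2+2(1+\beta_j^2)e^{\|\beta\|^2/2},&\kappa=\infty.
\end{cases}\tag{2.1}
$$
If $\beta_j=0$, the first line reduces to $\lambda_\kappa/\kappa$. At $\lambda=0$, $a_j$ is the Fisher bound.

**Lemma 1.**

(i) *We have $\mathbb E_0g=\mathbb E_0d=0$, $\mathbb E_0[gX]=0$, and*
$$
a^\top x+\lambda g=b/\dot f,\qquad a_j=\mathbb E_0[b^2/\dot f]+\lambda\mathbb E_0g^2 .
$$

(ii) *As $\lambda\to\infty$, $a_j\to\sigma_j^2(\beta,\infty)$. If $\beta\ne0$, then $a_j$ is strictly increasing in $\lambda$.*

(iii) *At $\lambda=\lambda_\kappa(\beta)$, the number $\varrho=\kappa\mathbb E_0d^2$ is less than one, and*
$$
\mathbb E_0[(1-d)^2/\dot f]=\frac\lambda\kappa(1-\varrho),\qquad \mathbb E_0[\dot f(1+\kappa d)^2]=\frac\kappa\lambda(1-\varrho).
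$$

Put $\iota=k\log^{3/2}p/\sqrt n$ and set aside $n_0=\lceil\iota^{1/4}n\rceil$ observations. Let $\hat\beta$ be their logistic Lasso over the ball of radius $R$, with penalty $\nu=\iota^{-1/4}\sqrt{\log p/n}$. Since $n_0=o(n)$, we continue to write $n$ for the size of the remaining sample.

The score of order $K=0$ is $s_{ij}=X_{ij}$. This gives the generalized LDP for identity covariance, with its normalizer $\sum_iX_{ij}^2$ replaced by the asymptotically equivalent $n$. When $\kappa=\infty$ we use only $K=0$.

When $\kappa<\infty$, evaluate $b,g,d$ at $\hat\beta$ and $\lambda_\kappa(\hat\beta)$, and put $M_i=d(X_i)X_iX_i^\top$. For $I\subset[n]$, let $\Gamma_t(I)$ be the average of
$$
M_{i_t}\cdots M_{i_2}X_{i_1}g(X_{i_1})
$$
over distinct $i_1,\dots,i_t\in I$. With $c_{t,i}=X_i^\top\Gamma_t([n]\setminus\{i\})$, the score of order $K\ge1$ is
$$
s_{ij}=b(X_i)+\{1-d(X_i)\}\sum_{t=1}^{K-1}c_{t,i}+c_{K,i}.\tag{2.2}
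$$
The estimator is (1.1), and its squared standard error is $\tau_j^2=n^{-2}\sum_is_{ij}^2/\dot f(\hat u_i)$.

The function $b$ is tuned to the Gaussian design, and the other terms remove its first-order bias under every other design. Indeed, conditionally on $\hat\beta$, put $\gamma=\mathbb E[gX]$ and $M=\mathbb EM_i$. Then (A1) gives
$$
\mathbb E[s_{ij}X_i]=e_j-\gamma+\sum_{t=1}^{K-1}(I-M)M^{t-1}\gamma+M^{K-1}\gamma=e_j.\tag{2.3}
$$

### 2.2 Asymptotic Distribution

Validity does not require the design to be close to Gaussian. Let $z_{p,\alpha}=\Phi^{-1}(1-\alpha/(2p))$.

**Theorem 1.** *Fix $K$. Uniformly over $\theta\in\Theta$ and $j$, we have $n\tau_j^2=O_P(1)$ and $(\check\beta_j-\beta_j)/\tau_j\Rightarrow N(0,1)$. For $0<\alpha<1$,*
$$
\limsup_{n}\sup_{\theta\in\Theta}P_\theta\Big(\max_j|\check\beta_j-\beta_j|/\tau_j\ge z_{p,\alpha}\Big)\le\alpha .
$$

**Theorem 2.** *Fix $K$ and let $\epsilon_n\to0$. Uniformly over $\Theta(\epsilon_n)$ and $j$, we have $n\tau_j^2-\sigma_{j,K}^2(\beta)\to0$ in probability. Here $\sigma^2_{j,0}(\beta)=\sigma_j^2(\beta,\infty)$, and for $K\ge1$,*
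$$
\sigma_{j,K}^2(\beta)=\sigma_j^2(\beta,\kappa)+\varrho^{K-1}\,\mathbb E_0g^2\,\big(\kappa\,\mathbb E_0[1/\dot f]-\lambda\big),
$$
*with all quantities evaluated at $\beta$ and $\lambda=\lambda_\kappa(\beta)$.*

### 2.3 Minimax Lower Bound and Optimality

Fix $j$ and a vector $\beta^0$ of fixed length, padded with zeros, with $\|\beta^0\|<R$. Let $\ell(x)\ge0$ be a bounded, continuous, nondecreasing function of $|x|$. Define
$$
\mathcal R_n(\epsilon)=\inf_T\ \sup_{\theta\in\Theta(\epsilon),\ \|\beta-\beta^0\|\le\epsilon}\mathbb E_\theta\,\ell\big(\sqrt n(T-\beta_j)\big),
$$
where the infimum is over all estimators.

**Theorem 3.** *For every $\epsilon>0$,*
$$
\liminf_n\mathcal R_n(\epsilon)\ge\mathbb E\,\ell\big(\sigma_j(\beta^0,\kappa)G\big).
$$
*The bound is sharp:*
$$
\lim_{\epsilon\downarrow0}\limsup_n\mathcal R_n(\epsilon)=\mathbb E\,\ell\big(\sigma_j(\beta^0,\kappa)G\big).
$$
*It is attained by the generalized LDP if $\kappa=\infty$, and by the scores (2.2) in the limit $K\to\infty$ otherwise.*

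By Lemma 1(ii), when $\beta^0\ne0$ and $\kappa<\infty$ the bound lies strictly between the Fisher bound and the variance of the generalized LDP. For a null coefficient with $\|\beta^0\|^2=5$, the Fisher bound is about $7$. The minimax variance is about $9$ at $\kappa=1$, $15$ at $\kappa=10$, and $26$ at $\kappa=\infty$.

### 2.4 Comparison with Existing Works

The lower bounds of Ma, Cai and Li (2021) and Cai, Guo and Ma (2023) concern rates, so they cannot separate the two weighting schemes. The results that attain the Fisher variance control the bias through the $\ell_1$ error of $\hat\beta$, or assume a sparse weighted regression among the covariates. Neither is available under (A1) and (A2). Theorem 3 shows that no other argument can recover that variance, even for designs with exactly known covariance and nearly normal projections.

The mechanism is simple to describe. A linear combination of many covariates can be uncorrelated with the active variables and yet carry a weak nonlinear function of them. A dense perturbation of $\beta$, of norm only slightly larger than $n^{-1/2}$, then adds that function to the log odds. When $p\gg n$ the combination cannot be learned, and only the linearization weights protect against all such functions.

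## 3. LARGE-SCALE MULTIPLE TESTING

Consider the hypotheses $H_{0,j}:\beta_j=0$, $j\in[p]$. By Theorem 1, rejecting when $|\check\beta_j|/\tau_j\ge z_{p,\alpha}$ controls the FWER asymptotically over $\Theta$. For $K=0$ this is the $\mathrm{LMT}_V$ procedure of Ma, Cai and Li (2021).

Fix $\alpha,\delta>0$ with $\alpha+\delta<1$. Let $\rho_n^*(\epsilon)$ be the infimum of those $\rho$ for which some procedure has both of the following properties at every $\theta\in\Theta(\epsilon)$:

- its FWER is at most $\alpha$;
- each $H_{0,j}$ with $|\beta_j|\ge\rho$ is rejected with probability at least $1-\delta$.

Put $\sigma_*^2=\lambda_\kappa(Re_1)/\kappa$ if $\kappa<\infty$, and $\sigma_*^2=2+2e^{R^2/2}$ if $\kappa=\infty$.

**Theorem 4.** *We have*
$$
\lim_{\epsilon\downarrow0}\liminf_n\frac{\rho_n^*(\epsilon)}{\sqrt{2\log p/n}}=\lim_{\epsilon\downarrow0}\limsup_n\frac{\rho_n^*(\epsilon)}{\sqrt{2\log p/n}}=\sigma_* .
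$$
*At any fixed nominal level below $\alpha$, the procedure above attains this constant with $K=0$ if $\kappa=\infty$, and in the limit $K\to\infty$ otherwise.*

Thus, when $p\gg n$, the effects already in the model raise the threshold for discovering another one by a factor of order $e^{R^2/4}$, whatever procedure is used.

## 4. DISCUSSION

The lower bounds rely on the small dense remainder permitted by (A2) and on the design law being unknown. They make no claim about exactly sparse vectors or an exactly Gaussian design.

Assuming a known covariance strengthens the lower bounds. For one coefficient and $K=0$, the upper bound does not need it. Suppose $\hat w$, computed from the initial sample, estimates $\Sigma^{-1}e_j$ with error $O_P(n^{-1/4})$. The score $X_i^\top\hat w$ then adds only the bias $(\Sigma\hat w-e_j)^\top(\beta-\hat\beta)=o_P(n^{-1/2})$.

We have not determined the bound for finite $\kappa$ with an unknown sparse precision matrix, or around a general non-Gaussian design.

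## 5. PROOFS OF THE MAIN THEOREMS

Uniform statements are proved along arbitrary sequences of parameters and indices. By Stein's identity, $H$ is a multiple of $I$ plus a multiple of $\beta\beta^\top$. Hence, at $\lambda=\lambda_\kappa(\beta)$, the functions $b,g,d$ are continuous in $(x^\top\beta,x_j,\|\beta\|,\beta_j)$, and for $\|\beta\|\le R$,
$$
|d|\le C,\qquad |b(x)|+|g(x)|\le C(|x_j|+|x^\top\beta|).\tag{5.1}
$$
We also use $|\ddot f|\le\dot f$ and $4\le1/\dot f(u)\le4e^{|u|}$.

**Proof of Theorem 1.** Let $\Delta=\beta-\hat\beta$ and $u_i=X_i^\top\beta$. We need two lemmas.

**Lemma 2.** *Uniformly over $\Theta$, $\|\Delta\|^2=o_P((n\log p)^{-1/2})$.*

**Lemma 3.** *Conditionally on $\hat\beta$, for every fixed $q\ge2$ and every $z\in\mathbb R^p$,*
$$
\|s_{ij}\|_{L^q}\le C_q,\qquad \Big\|z^\top\Big(\frac1n\sum_is_{ij}X_i-e_j\Big)\Big\|_{L^q}\le\frac{C_q\|z\|}{\sqrt n}.
$$
*Moreover, $\max_j\sum_is_{ij}^2\le Cn$ with probability tending to one.*

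Taylor expansion gives
$$
\check\beta_j-\beta_j=\frac1n\sum_i\frac{s_{ij}(y_i-f(u_i))}{\dot f(\hat u_i)}+\Big(\frac1n\sum_is_{ij}X_i-e_j\Big)^\top\Delta+\frac1n\sum_is_{ij}r_i.\tag{5.2}
$$
With probability tending to one, $\max_i|X_i^\top\Delta|\le n^{-1/5}$, and then $|r_i|\le(X_i^\top\Delta)^2$.

Since $p\le n^C$, we may apply Lemma 3 with large $q$ and take a union bound. With probability tending to one, uniformly in $i$ and $j$,
$$
|s_{ij}|/\dot f(\hat u_i)\le n^{1/10},\qquad n^{-1}\textstyle\sum_is_{ij}X_{ij}=1+o(1),\qquad n^{-1}\sum_iX_{ij}^2=1+o(1),
$$
and the second term of (5.2) is at most $n^{-2/5}\|\Delta\|$ in absolute value. By Cauchy–Schwarz, $\min_jn\tau_j^2\ge1$, and the third term is at most $C\{n^{-1}\sum_i(X_i^\top\Delta)^4\}^{1/2}=O_P(\|\Delta\|^2)$. Both terms are therefore $o_P(\tau_j/\sqrt{\log p})$, uniformly in $j$.

These events depend only on $(\hat\beta,\mathbf X)$, on which we now condition. The first term of (5.2), divided by $\tau_j$, is a sum of independent centered variables bounded by $n^{-2/5}$. Its variance is $1+O(n^{-1/5})$.

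Cramér's theorem (Petrov, 1975, Chapter VIII) states that a standardized sum of independent centered variables bounded by $B$ has tail $(1-\Phi(x))\{1+O((1+x^3)B)\}$ for $0\le x\le B^{-1/3}$. So both conditional tails of $(\check\beta_j-\beta_j)/\tau_j$ equal $(1+o(1))(1-\Phi(x))$, uniformly in $j$ and in $0\le x\le2\sqrt{\log p}$. This gives normality and, by a union bound, the simultaneous statement. The first bound of Lemma 3 gives $n\tau_j^2=O_P(1)$. ∎

**Proof of Theorem 2.** The function $\sigma_{j,K}^2$ is continuous in $(\|\beta\|,\beta_j)$. By Lemma 2, it suffices to treat $\hat\beta$ as deterministic and prove the claim with $\hat\beta$ in place of $\beta$. Passing to a subsequence, assume that $(\|\hat\beta\|,\hat\beta_j)$ converges.

By the Cramér–Wold device, any fixed number of projections of $X$ on bounded vectors are asymptotically jointly Gaussian. By (A1), expectations of continuous functions of these projections with at most exponential growth also converge. This proves the case $K=0$.

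For $K\geq1$, the same fact gives $\|\gamma\|\to0$ and $\|M-\mathbb E_0[dXX^\top]\|\to0$. The subtracted matrix has rank at most one, so $\|M\|_F=o(\sqrt p)$. The covariances between squares of distinct coordinates tend to zero uniformly, so $\|X\|^2/p\to1$ in probability.

Set $c_{0,i}=1$. Then $n\tau_j^2$ is a finite sum of terms
$$
T=\frac1n\sum_i\varphi(X_i)c_{t,i}c_{l,i},
$$
where $\varphi$ is a continuous function of $(x^\top\hat\beta,x_j)$ with at most exponential growth. We claim that, for $(t,l)\neq(0,0)$,
$$
T=1\{t=l\}\,\kappa\varrho^{t-1}\,\mathbb E_0g^2\,\mathbb E_0\varphi+o_P(1).\tag{5.3}
$$

*Step 1: The mean.* If $t=0$, the mean is $\mathbb E[\varphi X]^\top M^{l-1}\gamma\to0$.

For $t,l\ge1$, expand $c_{t,i}c_{l,i}$ as an average over pairs of paths ending at $i$. The proportion of pairs sharing $s$ vertices other than $i$ is $O(n^{-s})$. Integrate out the unshared vertices. Each path becomes a product of

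- bounded factors $d$;
- one initial factor, either $g(X_v)$ or $\gamma^\top M^rX_v$;
- $s$ factors $X_v^\top M^rX_{v'}$ with $v\ne v'$.

For any matrix $B$, (A1) gives $\|X_v^\top BX_{v'}\|_{L^q}\le C_q\|B\|_F$. If some vertex was unshared, then either $\gamma$ appears or some bilinear factor has $r\ge1$. By Hölder's inequality, such pairs contribute $n^{-s}o(p^s)=o(1)$.

The remaining pairs have $t=l$ and the same vertices. Condition on the vectors one at a time. The earlier vectors, divided by $\sqrt p$, are asymptotically orthonormal and asymptotically orthogonal to $\hat\beta$ and $e_j$. Hence the variables $X_v^\top X_{v'}/\sqrt p$, $v<v'$, converge jointly to independent standard normals, independent of all the pairs $(X_v^\top\hat\beta,X_{vj})$. All moments are bounded.

Two different paths ending at $i$ have different edge sets, so they contribute zero in the limit. Identical paths contribute $\kappa^t\,\mathbb E_0\varphi\,\mathbb E_0g^2(\mathbb E_0d^2)^{t-1}$, as claimed.

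*Step 2: The variance.* For $v\in I$ and $|I|\ge n-2$, separate the paths through $v$:
$$
\Gamma_t(I)=(1-t/|I|)\,\Gamma_t(I\setminus\{v\})+\Lambda/|I|.
$$
Apply the block representation (6.1) below to the other indices. It shows that $\Lambda$ is a sum of $t$ averages of vectors $BX_vg(X_v)$ or $BX_vd(X_v)X_v^\top z$. Here $B$ and $z$ are independent of $X_v$, and their norms have bounded moments. Thus $\|\Lambda\|=O(\sqrt p)$ in every $L^q$. Also $z'^\top\Lambda=O(1)$ in every $L^q$, whenever $z'$ is independent of $X_v$ and its norm has bounded moments.

It follows that, in the summands $i=1,2$ of $T$, we may use $I=[n]\setminus\{1,2\}$ at an $L^2$ cost of $O(n^{-1/2})$. The two summands are then conditionally independent, with common conditional mean
$$
\Gamma_t(I)^\top\mathbb E[\varphi XX^\top]\,\Gamma_l(I),
$$
or $\mathbb E[\varphi X]^\top\Gamma_l(I)$ if $t=0$. Deleting one index changes this mean by $O(1/n+p/n^2)$ in $L^2$. By the Efron–Stein inequality its variance is $O(1/n)$. Hence $\operatorname{Var}T\to0$, which proves (5.3).

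Summing the terms and using Lemma 1(iii),
$$
n\tau_j^2=\mathbb E_0[b^2/\dot f]+\lambda(1-\varrho^{K-1})\mathbb E_0g^2+\kappa\varrho^{K-1}\mathbb E_0g^2\,\mathbb E_0[1/\dot f]+o_P(1).
$$
Lemma 1(i) completes the proof. ∎

**Proof of Theorem 3.** Along any sequence in the neighborhoods with $\epsilon_n\to0$, Theorems 1 and 2 give $\sqrt n(\check\beta_j-\beta_j)\Rightarrow N(0,\sigma^2_{j,K}(\beta^0))$. A diagonal argument yields the upper bound, after letting $K\to\infty$ when $\kappa<\infty$. We turn to the lower bound.

*Step 1: Construction of the least favorable family.* Write $X=(W,Z)$, with $Z\in\mathbb R^m$. The vector $W$ is standard Gaussian of fixed dimension, and it contains coordinate $j$ and the support of $\beta^0$. Evaluate $a,b,g,d$ at $\beta^0$, so that they involve only $W$. Make the following choices.

- If $\kappa<\infty$, take $\lambda=\lambda_\kappa(\beta^0)$, $\tilde d=\kappa d$, and any fixed $K\ge1$.
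- If $\kappa=\infty$, take any fixed $\lambda>0$, $\tilde d=0$, and $K=1$.

Put $\tilde g=\lambda g$ and $\eta=\max\{1/\log n,\ k^{-1/(4K)}\}$, so that $\eta\to0$. Let $J$ be the $K\times K$ matrix with entries $1\{|l-l'|=1\}$. Draw $\xi\mid W\sim N(\mu,S)$ in $\mathbb R^K$, where
$$
\mu=\eta\tilde g(W)e_1,\qquad S=I_K+\eta\tilde d(W)J-\eta^2(\mathbb E_0\tilde g^2)e_1e_1^\top.\tag{5.4}
$$
For an $m\times K$ matrix $V$ with orthonormal columns and an independent $Z'\sim N(0,I_m)$, set
$$
Z=V\xi+(I-VV^\top)Z'.
$$

Lemma 1(i) gives $\mathbb E\xi=0$, $\mathbb E\xi W^\top=0$ and $\mathbb E\xi\xi^\top=I_K$. The design is therefore exactly centered and isotropic.

We can also realize the design as $Z=Z^0+V(\xi-V^\top Z^0)$ with $\xi=\mu+S^{1/2}V^\top Z^0$, where $Z^0$ is standard Gaussian and independent of $W$. Each unit projection of $X$ then differs from a standard normal variable by a variable of sub-Gaussian Orlicz norm $O(\eta)$. The norm of a standard normal is $\sqrt{8/3}<L$. So (A1) and the condition defining $\Theta(\epsilon)$ hold for large $n$.

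With $c=(\eta^{-1},\dots,\eta^{-K})^\top$, take the coefficient vector
$$
\beta_{h,V}=\big(\beta^0+ha/\sqrt n,\ \ hVc/\sqrt n\big).\tag{5.5}
$$
For $|h|\le C\sqrt{\log p}$, its distance from $\beta^0$ tends to zero, and the sum in (A2) is $O(\eta^{-2K})=O(\sqrt k)$. These parameters thus lie in the required neighborhood for large $n$.

Let $\bar P_h$ be the law of the sample when $V$ is Haar distributed. The law of the design does not depend on $h$.

*Step 2: The information in the mixture.* Define
$$
\mathcal I=\begin{cases}a_j+\varrho^{K-1}\lambda\,\mathbb E_0g^2\,(\lambda\mathbb E_0\dot f/\kappa-1),&\kappa<\infty,\\ \mathbb E_0[b^2/\dot f],&\kappa=\infty.\end{cases}
$$

**Lemma 4.** *Suppose $m/n\to\kappa$. There are laws $Q_h$, with the same design law as $\bar P_h$ and with $Q_0=\bar P_0$, such that, uniformly for $|h|\le C\sqrt{\log p}$,*
$$
\mathrm{TV}(\bar P_h,Q_h)\to0,\qquad \log\frac{dQ_h}{dQ_0}=hT_n-\frac{h^2}2\mathcal I_n+o_P(1).
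$$
*The remainder and $\mathcal I_n$ depend only on the design, and $\mathcal I_n\to\mathcal I$ in probability. Under $Q_0$, $T_n\Rightarrow N(0,\mathcal I)$. Under $Q_h$, $T_n=h\mathcal I_n+O_P(1)$.*

Hájek's (1972) theorem states that, in a locally asymptotically normal family with information $\mathcal I$, the local asymptotic minimax risk for estimating $a_jh$ is at least $\mathbb E\ell(a_jG/\sqrt{\mathcal I})$. Since $\ell$ is bounded, this transfers from $Q_h$ to $\bar P_h$.

The target $\beta_j=\beta_j^0+ha_j/\sqrt n$ does not depend on $V$, and the risk under a mixture is at most the maximum risk. Therefore
$$
\liminf_n\mathcal R_n(\epsilon)\ge\mathbb E\,\ell(a_jG/\sqrt{\mathcal I}).
$$
If $\kappa<\infty$, then $a_j^2/\mathcal I\to\sigma_j^2(\beta^0,\kappa)$ as $K\to\infty$. If $\kappa=\infty$, Lemma 1 gives $a_j^2/\mathcal I\ge a_j$, and $a_j\to\sigma_j^2(\beta^0,\infty)$ as $\lambda\to\infty$. ∎

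**Proof of Theorem 4.** Fix $0<\vartheta<1/3$.

*Step 1: Upper bound.* Let $\bar\sigma_K^2$ be the supremum of $\sigma^2_{j,K}(\beta)$ over $\|\beta\|\le R$ with $\beta_j=0$. If $\kappa=\infty$, then $\bar\sigma_0=\sigma_*$. If $\kappa<\infty$, then $\bar\sigma_K\to\sigma_*$, because $\lambda_\kappa$ increases with $\|\beta\|$ and $\varrho$ is bounded away from one on the ball.

At a nominal level below $\alpha$, the FWER is at most $\alpha$ for large $n$. Take $\epsilon_n\to0$ and any sequence in $\Theta(\epsilon_n)$ with $|\beta_j|\ge(1+\vartheta)\bar\sigma_K\sqrt{2\log p/n}$. We have $|\check\beta_j|/\tau_j\ge|\beta_j|/\tau_j-O_P(1)$, and the critical value is $(1+o(1))\sqrt{2\log p}$.

Along subsequences with $\beta_j\to0$, the rejection probability tends to one by Theorem 2. Along subsequences with $\beta_j$ bounded away from zero, it tends to one because $\tau_j=O_P(n^{-1/2})$. This proves the upper bound.

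*Step 2: Lower bound.* Let $\beta^0=R'e_1$ with $R'<R$. Put $N=\lfloor p^{1-\vartheta}\rfloor$ and $\mathcal J=\{2,\dots,N+1\}$. Let the first $N+1$ covariates $x_1,\dots,x_{N+1}$ be independent standard normals.

For each $j\in\mathcal J$, draw $\xi^{(j)}$ from (5.4) with $W=(x_1,x_j)$, conditionally independently. Here $d$ depends only on $x_1$, $g=d\,x_j$, and $a=a_je_j$. In the remaining $p-N-1$ coordinates, place these vectors along mutually orthogonal frames $V_j$, drawn jointly from Haar measure. Use independent standard Gaussian noise in the orthogonal complement.

For fixed frames, this design is isotropic. Given $x_1$, the other coordinates are centered Gaussian with covariance $I+O(\eta)$ in operator norm, because that covariance is block diagonal in a suitable basis. So the design is admissible in $\Theta(\epsilon)$, by the same coupling as before.

Let $\bar P_{h,j}$ be the mixture with coefficients (5.5) in block $j$, where $h>0$ and $h^2\mathcal I=2(1-3\vartheta)\log p$. Then
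$$
\beta_j=\rho:=\sqrt{2(1-3\vartheta)(a_j^2/\mathcal I)\log p/n},
$$
and all other coefficients indexed by $\mathcal J$ vanish.

Suppose a procedure meets both requirements at this $\rho$. Let $E_j$ be the event that $j$ is its only rejection in $\mathcal J$. Then $\bar P_{h,j}(E_j)\ge1-\alpha-\delta$ for every $j$. The events $E_j$ are disjoint and the null mixture $\bar P_0$ is common to all $j$. Hence $\bar P_0(E_j)\le1/N$ for some $j$.

For that $j$, condition on the other frames. The frame $V_j$ is then Haar in a space of dimension $m=(1-o(1))p$. The other blocks can be simulated from the first covariate without knowing $h$. So $E_j$ defines a randomized test $\phi$ in the experiment of Lemma 4.

Under $Q_h$, the log likelihood ratio is $(1-3\vartheta+o_P(1))\log p$. Consequently
$$
\bar P_{h,j}(E_j)\le\mathbb E_{Q_h}\phi+o(1)\le p^{1-2\vartheta}/N+o(1)\to0,
$$
a contradiction. Thus $\rho^*_n(\epsilon)\ge\rho$ for large $n$. Let $K\to\infty$ or $\lambda\to\infty$ as in Theorem 3, and then let $\vartheta\downarrow0$ and $R'\uparrow R$. ∎

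## 6. PROOFS OF TECHNICAL LEMMAS

**Proof of Lemma 1.** (i) The function $g$ is odd, $\mathbb E_0d=0$ by definition, and $\mathbb E_0[bX]=e_j$. The remaining identities follow from
$$
1/\omega=1/\dot f+\lambda,\qquad \mathbb E_0[b^2/\omega]=(H^{-1})_{jj},\qquad \mathbb E_0g^2=\mathbb E_0b^2-1.
$$

(ii) Since $\partial_\lambda\omega=-\omega^2$, we have $\partial_\lambda a_j=\mathbb E_0b^2-1=\mathbb E_0g^2$. This is positive when $\beta\ne0$. Let $B=\mathbb E_0[\lambda XX^\top/(1+\lambda\dot f)]$. Then $\lambda H=I-B/\lambda$, so
$$
H^{-1}-\lambda I=B(I-B/\lambda)^{-1}\to\mathbb E_0[XX^\top/\dot f].
$$

(iii) Equation (1.2) says that $\lambda\mathbb E_0\omega=\kappa/(1+\kappa)$. Hence
$$
\mathbb E_0[(1-d)^2/\dot f]+\lambda(1+\mathbb E_0d^2)=1/\mathbb E_0\omega=\lambda+\lambda/\kappa .
$$
This is the first identity, and its positivity gives $\varrho<1$. The second follows from $1+\kappa d=(\kappa/\lambda)(1-d)/\dot f$. ∎

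**Proof of Lemma 2.** This is the standard convexity argument (Bühlmann and van de Geer, 2011, Chapter 6). Let $\mathcal L$ be the population logistic loss and $\mathcal L_0$ its empirical version on the initial sample. For $\|\beta'\|\le R$ and unit $v$, Cauchy–Schwarz gives
$$
\mathbb E[\dot f(X^\top\beta')(v^\top X)^2]\ge1\big/\mathbb E[(v^\top X)^2/\dot f(X^\top\beta')]\ge1/C.
$$
Thus $c_0\|\beta'-\beta\|^2\le\mathcal L(\beta')-\mathcal L(\beta)\le\|\beta'-\beta\|^2/8$ on the ball, for some $c_0>0$.

Let $\beta^*$ keep the entries of $\beta$ with $\beta_j^2\ge\log p/n$. It is $k$-sparse, and $\|\beta^*-\beta\|^2\le k\nu^2$. Put $t=C_1k\nu$. By symmetrization and contraction,
$$
\mathbb E\sup_{\|\beta'-\beta^*\|_1\le t}|(\mathcal L_0-\mathcal L)(\beta')-(\mathcal L_0-\mathcal L)(\beta^*)|\le Ct\sqrt{\log p/n_0}=o(\nu t).
$$
Work on the event that this supremum is at most $\nu t/8$.

Let $\tilde\beta$ be the point on the segment from $\beta^*$ to $\hat\beta$ at $\ell_1$ distance $\min(t,\|\hat\beta-\beta^*\|_1)$ from $\beta^*$. By convexity, its penalized loss is at most that of $\beta^*$. Therefore
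$$
c_0\|\tilde\beta-\beta\|^2+\nu\|\tilde\beta-\beta^*\|_1\le k\nu^2/8+\nu t/8+2\nu\sqrt k\,\|\tilde\beta-\beta\|.
$$
For large $C_1$, this yields $(c_0/2)\|\tilde\beta-\beta\|^2+\nu\|\tilde\beta-\beta^*\|_1\le\nu t/2$. So $\tilde\beta=\hat\beta$, and $\|\Delta\|^2\le Ck\nu^2=C\iota^{1/2}(n\log p)^{-1/2}$. ∎

**Proof of Lemma 3.** For $K=0$, use the Marcinkiewicz–Zygmund and Bernstein inequalities. For $K\ge1$ we have $p=O(n)$. Then $\|\mathbf X\|/\sqrt n$ has bounded moments, and it is at most $C$ with probability tending to one.

Let $n'=\lfloor n/(2K+2)\rfloor$. For a block $F$ of size $n'$, write $\bar M_F$ and $\bar\gamma_F$ for the averages of $M_i$ and $X_ig(X_i)$ over $F$. By (5.1), their norms are at most $C\|\mathbf X_F\|^2/n$. Averaging over uniformly chosen disjoint blocks in $I$ gives
$$
\Gamma_t(I)=\operatorname{ave}\ \bar M_{F_t}\cdots\bar M_{F_2}\bar\gamma_{F_1}.\tag{6.1}
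$$
Thus $\|\Gamma_t(I)\|$ has bounded moments. As $X_i$ is independent of $\Gamma_t([n]\setminus\{i\})$, the first assertion follows.

Using $t+1$ disjoint blocks in $[n]$,
$$
c_{t,i}=\frac n{n'}\operatorname{ave}\ 1\{i\in F_{t+1}\}\,X_i^\top\bar M_{F_t}\cdots\bar M_{F_2}\bar\gamma_{F_1}.\tag{6.2}
$$
Hence $(\sum_ic_{t,i}^2)^{1/2}\le C\|\mathbf X\|(\|\mathbf X\|^2/n)^t$, simultaneously for all $j$. This proves the last assertion.

Finally, (6.2) expresses each chain term of $n^{-1}\sum_is_{ij}z^\top X_i$ as an average of products of independent block means. Subtract the expectation of each product and telescope. Every resulting term contains one centered block mean. Conditionally on the other blocks, the Marcinkiewicz–Zygmund inequality applies, and the term has $L^q$ norm at most $C_q\|z\|/\sqrt n$. The term involving $b$ is an ordinary average. The expectations sum to $z_j$ by (2.3). ∎

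**Proof of Lemma 4.** Angle brackets or a bar denote expectation over $V$ given the design $(\mathbf W,\mathbf Z)$. Put $u_i=W_i^\top\beta^0$ and $\zeta=\mathbf Wa+\mathbf ZVc$. Given $V$ and the design, the responses have success probabilities $\pi_i=f(u_i+h\zeta_i/\sqrt n)$. Define $Q_h$ by keeping the design law and drawing the responses independently with probabilities
$$
\pi_i^*=f(u_i+h\bar\zeta_i/\sqrt n).
$$

The coupling with $Z^0$ gives $\|\mathbf Z-\mathbf Z^0\|_F=O_P(\eta\sqrt n)$. Also $\|\bar\zeta_i\|_{L^q}\le\|\zeta_i\|_{L^q}\le C_q\eta^{-K}$ and $n=O(m)$. We may therefore work on the event, of probability tending to one, where
$$
\|\mathbf Z\|\le C\sqrt m,\quad \sum_i\tilde g(W_i)^2\le Cn,\quad\max_i|u_i|\le C\sqrt{\log n},\quad\max_i|\bar\zeta_i|\le n^{1/20}.
$$

*Step 1: Concentration of the posterior.* With $\xi_i=V^\top Z_i$, the posterior density of $V$ relative to Haar measure is proportional to $e^{U(V)}$, where
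$$
U(V)=\sum_i\Big\{\mu_i^\top S_i^{-1}\xi_i+\tfrac12\xi_i^\top(I-S_i^{-1})\xi_i\Big\}.
$$
Lift this law to $SO(m)$, whose Ricci curvature in the Frobenius metric is $(m-2)/4$. Consider a geodesic $e^{tT}V$, with $T$ skew-symmetric and $\|T\|_F=1$. Its first two derivatives have Frobenius norm at most one, so
$$
|U''|\le C\eta(\sqrt n\,\|\mathbf Z\|+\|\mathbf Z\|^2)\le C\eta m.
$$
Thus $\mathrm{Ric}-\mathrm{Hess}\,U\ge m/8$ for large $n$. Under this curvature bound, the Bakry–Émery criterion and Herbst's argument (see Meckes, 2019, Chapter 5) give, for every Lipschitz function $F$,
$$
\langle e^{F-\langle F\rangle}\rangle\le\exp\{C\operatorname{Lip}(F)^2/m\}.\tag{6.3}
$$

*Step 2: Total variation.* The map $V\mapsto\zeta$ has Lipschitz constant at most $C\sqrt m\,\eta^{-K}$. By (6.3), each $\zeta_i$ has posterior variance at most $n^{o(1)}$. Taylor expansion about $\bar\zeta_i$ then gives $|\bar\pi_i-\pi_i^*|\le n^{-1+o(1)}$.

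Since $\pi_i^*(1-\pi_i^*)\ge n^{-o(1)}$, the product Bernoulli laws with means $\bar\pi$ and $\pi^*$ have Kullback–Leibler divergence at most $n^{-1+o(1)}$.

It remains to compare the mixture with the product law with means $\bar\pi$. Let
$$
v_i=\frac{\pi_i-\bar\pi_i}{\sqrt{\bar\pi_i(1-\bar\pi_i)}}.
$$
By (6.3), $\langle e^{z^\top v}\rangle\le e^{s^2\|z\|^2/2}$ for all $z$, with $s^2=n^{-1+o(1)}$. Let $v'$ be an independent posterior copy, and let $\mathbf G\sim N(0,I_n)$. The conditional $\chi^2$-divergence satisfies
$$
1+\chi^2=\Big\langle\prod_i(1+v_iv_i')\Big\rangle\le\langle e^{v^\top v'}\rangle\le\langle e^{s^2\|v\|^2/2}\rangle=\mathbb E_{\mathbf G}\langle e^{s\mathbf G^\top v}\rangle\le(1-s^4)^{-n/2}\to1 .
$$
The first inequality is valid because each factor $1+v_iv_i'$ is an integral of a product of likelihood ratios, and so is nonnegative. This proves the total variation claim.

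*Step 3: The posterior mean.* Let $\Xi=\mathbf ZV$, and let $\Psi$ have rows $\psi_i=\xi_i-S_i^{-1}(\xi_i-\mu_i)$. Then $\nabla U=\mathbf Z^\top\Psi$. For $T=e_re_{r'}^\top-e_{r'}e_r^\top$, invariance of Haar measure gives
$$
\big\langle(TV)_{r'l}+V_{r'l}\operatorname{trace}\{(\nabla U)^\top TV\}\big\rangle=0.
$$
Summing over $r'$ yields $(m-1)\bar V=\langle\nabla U-V(\nabla U)^\top V\rangle$. With $A=\mathbf Z\mathbf Z^\top/(m-1)-I_n$, this implies
$$
\bar\Xi=(I+A)\bar\Psi-\langle\Xi\Psi^\top\Xi\rangle/(m-1).
$$

Under the joint law, $\Psi^\top\Xi=\sum_i\psi_i\xi_i^\top$ is a sum of independent matrices with bounded moments. Each has mean $\mathbb E\xi\xi^\top-I_K=0$. Hence $\mathbb E\|\Xi\Psi^\top\Xi\|_F=O(n)$, and the last term above is $O_P(1)$ in Frobenius norm.

Put $Y=\bar\Xi-\bar\Psi$. Its rows are $Y_i=S_i^{-1}(\bar\xi_i-\mu_i)$, so
$$
Y=A\bar\Psi+O_P(1),\qquad\bar\psi_i=\mu_i+(S_i-I)Y_i.
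$$
Write the $l$th columns of $Y$ and $\bar\Psi$ as $\eta^lx_l$ and $\eta^lw_l$. Let $D=\operatorname{diag}(\tilde d(W_i))$, $\tilde{\mathbf g}=(\tilde g(W_i))_i$, and $x_{K+1}=0$. By (5.4),
$$
w_1=\tilde{\mathbf g}+\eta^2\{Dx_2-(\mathbb E_0\tilde g^2)x_1\},\qquad w_l=Dx_{l-1}+\eta^2Dx_{l+1}\quad(l\ge2),
$$
$$
x_l=Aw_l+O_P(\eta^{-K}).
$$
The norms of $A$ and $D$ are bounded. Induction on $l$ gives $\|x_l\|\le O_P(\sqrt n)+C\eta^2\max_{l'}\|x_{l'}\|$, so every $\|x_l\|$ is $O_P(\sqrt n)$. The terms containing $\eta^2$ are therefore negligible.

Let $A^0$ be the analogue of $A$ for $\mathbf Z^0$. Then $\|A-A^0\|=o_P(1)$. With $x_l^0=(A^0D)^{l-1}A^0\tilde{\mathbf g}$, we obtain, in Euclidean norm,
$$
\bar\zeta=\mathbf Wa+\sum_l(x_l+w_l)=\mathbf Wa+\tilde{\mathbf g}+(I+D)\sum_{l<K}x_l^0+x_K^0+o_P(\sqrt n).\tag{6.4}
$$

*Step 4: The information.* Set $\mathcal I_n=n^{-1}\sum_i\dot f(u_i)\bar\zeta_i^2$. If $\kappa=\infty$, then $\|A^0\|=o_P(1)$, and Lemma 1(i) gives $\mathcal I_n\to\mathbb E_0[b^2/\dot f]$.

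Suppose $\kappa<\infty$. For square-integrable $\varphi_1$ and bounded $\varphi_2$, we claim that, in probability,
$$
\frac1n\sum_i\varphi_1(W_i)x^0_{l,i}\to0,\qquad
\frac1n\sum_i\varphi_2(W_i)x^0_{l,i}x^0_{l',i}\to1\{l=l'\}\,\mathbb E_0\varphi_2\,\frac{\lambda^2\mathbb E_0g^2}{\kappa}\varrho^{l-1}.\tag{6.5}
$$

Each left side has the form $n^{-1}\boldsymbol\varphi^\top B\tilde{\mathbf g}$, where $B$ is a product of copies of $A^0$ and bounded diagonal matrices. Since $\|B\|=O_P(1)$, truncation reduces the claim to the case of bounded $\varphi$ and $\tilde g$.

Given $\mathbf W$, the law of $B$ is invariant under conjugation by a diagonal matrix of independent random signs. Averaging over these signs, the form has mean $n^{-1}\operatorname{trace}\{\operatorname{diag}(\varphi\tilde g)B\}$ and variance $O(\|B\|^2/n)$.

A Wishart matrix is asymptotically free from independent bounded diagonal matrices with a joint limiting distribution (Collins and Śniady, 2006). That is, the normalized trace of an alternating product of centered elements tends to zero. Here $A^0$ and $D$ are asymptotically centered. The normalized traces of their squares tend to $1/\kappa$ and $\kappa^2\mathbb E_0d^2=\kappa\varrho$.

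The first limit in (6.5) follows at once. For the second,
$$
B=(A^0D)^{l-1}A^0\operatorname{diag}(\varphi_2)A^0(DA^0)^{l'-1}.
$$
Replace the middle factor by its limiting trace; its centered part contributes zero. Repeat with the new middle factors, which are alternately $(A^0)^2$ and $D^2$. If $l\ne l'$, an alternating word remains and the limit is zero. If $l=l'$, the limit is $\mathbb E_0\varphi_2\,\mathbb E_0\tilde g^2\,\kappa^{-l}(\kappa\varrho)^{l-1}$. This proves (6.5).

Combining (6.4), (6.5) and Lemma 1,
$$
\mathcal I_n\to\mathbb E_0[b^2/\dot f]+\lambda(1-\varrho^{K-1})\mathbb E_0g^2+\frac{\lambda^2}\kappa\varrho^{K-1}\mathbb E_0g^2\,\mathbb E_0\dot f=\mathcal I .
$$

*Step 5: The likelihood expansion.* Given the design, $Q_h$ is a one-parameter logistic regression with covariate $\bar\zeta_i/\sqrt n$ and offset $u_i$. Put $T_n=n^{-1/2}\sum_i\bar\zeta_i(y_i-f(u_i))$. The stated expansion holds with remainder
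$$
O\Big(|h|^3n^{-3/2}\sum_i|\bar\zeta_i|^3\Big)=o(1).
$$
Lindeberg's theorem gives the limit of $T_n$ under $Q_0$. Under $Q_h$, its conditional mean is $h\mathcal I_n+o(1)$ and its conditional variance is $(1+o(1))\mathcal I_n$. ∎
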